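# Unequal concerns for relative consumption and relative wealth: equilibrium and turnpikes in a symmetric many-player game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consumption and investment game of Lacker and Soret when relative consumption and relative terminal wealth carry different competition weights. One non-logarithmic agent with unequal weights rules out every equilibrium with constant investment and continuous deterministic consumption. For agents with common preferences and market parameters, each trading her own stock, we construct an equilibrium for every horizon, both with $n$ players and in the mean field game with common noise. It is unique in a class of equilibria with bounded portfolios and bounded consumption volatility. We then find the limit of the initial portfolio as the horizon grows. For risk tolerance $\delta>1$, the limit is the median of three numbers: the two portfolios which either weight would produce alone, and an explicit third portfolio which depends on neither weight. The third is selected on an open set of parameters, all having $\delta>2$ and at least three agents.

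## 1. Introduction

In this paper we ask what happens to the game of Lacker and Soret [12] when agents do not care equally about relative consumption and relative wealth. In that game, which builds on Lacker and Zariphopoulou [13], each of $n$ agents trades a bond and her own lognormal stock. She applies a CRRA utility to her consumption and to her terminal wealth, each divided by a power of the corresponding geometric average of the population. A household may watch its neighbors' spending and ignore their estates, and a fund manager may do the reverse, yet a single exponent governs both comparisons. We give consumption a weight $\eta$ and wealth a weight $\theta$, and we change nothing else.

Two qualitative findings of [12] are that the investment fraction is a constant unaffected by consumption, as in Samuelson [16], and that the consumption rate is monotone in time. For non-logarithmic agents, both rely on $\eta=\theta$. We solve the game with $\eta\ne\theta$ for agents who share their preferences and market parameters. Whichever weight is larger, the investment fraction is strictly increasing in average wealth, and the consumption rate is monotone on no time interval.

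Our main result concerns long horizons in this symmetric game. Let $\pi_c$ and $\pi_w$ be the equilibrium portfolios of [12] for the single weights $\eta$ and $\theta$, respectively. Turnpike theory suggests that one of them should prevail. For one investor with different power utilities of consumption and wealth, Bian and Zheng [1, Theorem 2.3] show that the portfolio converges to one of the two Merton fractions, apart from a boundary case. Similarly, a pooled fund eventually acts for its least risk averse member [9]. We prove that for $\delta>1$ the initial equilibrium portfolio converges to

$$
\operatorname{median}(\pi_c,\pi_w,\pi^\dagger),\qquad \pi^\dagger=\frac{\delta^2\mu}{2(\delta-1)(1-1/n)\nu^2},
$$

where $\mu$ is the drift and $\nu$ the idiosyncratic volatility of each stock. The number $\pi^\dagger$ involves neither the weights nor the common volatility, and it can lie strictly between $\pi_c$ and $\pi_w$ when $\delta>2$ and $n\ge3$. In that case the portfolio also declines along an explicit deterministic curve during an initial fraction of the horizon. We determine the limit for all $\delta<1$ as well.

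The extensions of [12] in [2, 3, 5, 6] keep one competition weight per agent. Fu [5] proves that the mean field equilibrium of [12] is unique in a class of bounded strategies. For random coefficients, the existence result of [7] and the uniqueness result of [6] assume weak competition, and related games may have no equilibrium [4]. Souganidis and Zariphopoulou [17] allow general couplings, with a common stock and no consumption. Our results allow asset specialization and impose no smallness condition on the weights or the horizon.

The proofs begin with the observation that an agent's first order conditions involve the others only through the full population averages. This reduces the symmetric $n$-player game exactly to one quasilinear parabolic equation in one space variable. Optimality is checked by the martingale method [11]. For uniqueness we adapt the decoupling argument of Ma, Protter and Yong [15] so that it also excludes asymmetric equilibria. The long-horizon profile is a variant of Hopf's formula [10] for Hamilton–Jacobi equations with convex data.

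Section 2 constructs the $n$-agent equilibrium, and Section 3 studies long horizons. Section 4 treats the mean field game, and Section 5 interprets the results.

## 2. The $n$-agent game

Let $n\ge2$, and let $\mathbf W=(B,W^1,\dots,W^n)$ be a standard Brownian motion with its augmented filtration. The bond pays no interest. Stock $i$ has return

$$
\mu_i\,dt+\sigma_i\,dB_t+\nu_i\,dW^i_t=\mu_i\,dt+e_i\cdot d\mathbf W_t,
$$

where $\mu_i>0$, $\sigma_i,\nu_i\ge0$ and $\sigma_i+\nu_i>0$. As in [12], an admissible strategy is a progressively measurable $\mathbb R\times(0,\infty)$-valued process $(\pi^i,c^i)$ with $\mathbb E\int_0^T((\pi^i_t)^2+(c^i_t)^2)\,dt<\infty$. Wealth evolves by

$$
dX^i_t=\pi^i_tX^i_t(\mu_i\,dt+e_i\cdot d\mathbf W_t)-c^i_tX^i_t\,dt,\qquad X^i_0=x^i_0>0. \tag{2.1}
$$

Write $C^i=c^iX^i$. A bar denotes the geometric average over the $n$ agents, and a hat the arithmetic average. Let $U(x;\delta)=x^{1-1/\delta}/(1-1/\delta)$ for $\delta\ne1$, and $U(x;1)=\log x$. Agent $i$ maximizes

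$$
J_i=\mathbb E\left[\int_0^TU\big(C^i_t\,\overline C_t^{\,-\eta_i};\delta_i\big)\,dt+\epsilon_iU\big(X^i_T\,\overline X_T^{\,-\theta_i};\delta_i\big)\right], \tag{2.2}
$$

where $\delta_i,\epsilon_i>0$ and $\eta_i,\theta_i\in[0,1]$. The model of [12] is the case $\eta_i=\theta_i$.

**Definition 2.1.** An admissible profile is an (open-loop) *equilibrium* if the utilities in (2.2) are integrable and no agent can increase her payoff by an admissible change of her own strategy. It is *strong* if each $\pi^i$ is a constant and each $c^i$ is deterministic and continuous. It is *regular* if each $\pi^i$ is bounded and each $\log c^i$ is an Itô process on $[0,T]$ with bounded volatility and $dt\otimes d\mathbb P$-integrable drift. Strategies which agree $dt\otimes d\mathbb P$-a.e. are identified.

**Proposition 2.2.** *A strong equilibrium exists if and only if $(\delta_i-1)(\eta_i-\theta_i)=0$ for every $i$.*

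Our remaining theorems use the following assumption, which leaves the initial wealths arbitrary.

**(S)** *The parameters $(\delta_i,\eta_i,\theta_i,\epsilon_i,\mu_i,\nu_i,\sigma_i)=(\delta,\eta,\theta,\epsilon,\mu,\nu,\sigma)$ do not depend on $i$. Moreover, $\delta\ne1$ and $\eta\ne\theta$.*

Under (S), the vectors $\widehat e$ and $e_i-\widehat e$ are orthogonal. Set

$$
\sigma_n^2=|\widehat e|^2=\sigma^2+\frac{\nu^2}{n},\qquad \nu_n^2=|e_i-\widehat e|^2=\Big(1-\frac1n\Big)\nu^2,\qquad \Sigma=\sigma^2+\nu^2,
$$

and let $p=1-1/\delta$, $\tilde\epsilon=\epsilon(n-\theta)/(n-\eta)$ and $m(\pi)=\mu\pi-\Sigma\pi^2/2$. Let $I\subset(0,\infty)$ be the closed interval with endpoints

$$
r_c=\frac{\delta}{1+\eta(\delta-1)},\qquad r_w=\frac{\delta}{1+\theta(\delta-1)}. \tag{2.3}
$$

These are the effective risk tolerances of [12, Section 4] for a homogeneous population with weight $\eta$ or $\theta$. For $r\in I$ define

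$$
\Pi(r)=\frac{\mu}{\sigma_n^2/r+\nu_n^2/\delta},\qquad \zeta_i(r)=\Pi(r)\Big(\frac{\widehat e}{r}+\frac{e_i-\widehat e}{\delta}\Big), \tag{2.4}
$$

$$
A(r)=\frac{\sigma_n^2\Pi(r)^2}{2r^2},\qquad \alpha(r)=\frac12|\zeta_i(r)|^2,\qquad H(r)=r\alpha(r)-m(\Pi(r)). \tag{2.5}
$$

Note that $\Pi$ is strictly increasing and that $\zeta_i(r)\cdot e_i=\mu$. Let $P=\Pi(I)$. Its endpoints $\pi_c=\Pi(r_c)$ and $\pi_w=\Pi(r_w)$ are the portfolios of [12, Theorem 2.2] for the two weights.

The equilibrium is described by the equation

$$
F_\tau=A(F_y)F_{yy}+H(F_y)+e^{r_cy-F},\qquad F(0,y)=r_w(y+\log\tilde\epsilon), \tag{2.6}
$$

for $\tau>0$ and $y\in\mathbb R$. Throughout, $F$ is the solution constructed in Lemma 2.5 below.

**Theorem 2.3.** *Assume* (S). *For every $T>0$ there is a unique regular equilibrium. Let $Y$ solve*

$$
dY_t=\alpha(r_t)\,dt+\frac{\Pi(r_t)}{r_t}\,\widehat e\cdot d\mathbf W_t,\qquad r_t=F_y(T-t,Y_t),\qquad F(T,Y_0)=\log\overline X_0. \tag{2.7}
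$$

*Then every agent uses*

$$
\pi^*_t=\Pi(r_t),\qquad c^*_t=\exp\big(r_cY_t-F(T-t,Y_t)\big), \tag{2.8}
$$

*and $\log\overline X_t=F(T-t,Y_t)$. Moreover, for $t<T$,*

$$
\pi^*_t=\varphi\Big(T-t,\ \log\overline X_t+\frac{\log\tilde\epsilon}{p(\eta-\theta)}\Big), \tag{2.9}
$$

*where $\varphi$ does not depend on $\epsilon$, and $\varphi(\tau,\cdot)$ is an increasing bijection from $\mathbb R$ onto the interior of $P$. Almost surely, $c^*$ is monotone on no interval.*

We begin with the first order conditions, which do not require (S). Define $p_i$ and $\tilde\epsilon_i$ as above from the parameters of agent $i$, and put

$$
D^i_t=(C^i_t)^{-1/\delta_i}\,\overline C_t^{\,-\eta_ip_i}.
$$

**Lemma 2.4.** *In an equilibrium with continuous consumption rates, there are progressively measurable processes $\zeta^i$, with $\int_0^T|\zeta^i_t|^2dt<\infty$ a.s., such that*

$$
dD^i_t=-D^i_t\,\zeta^i_t\cdot d\mathbf W_t,\qquad \zeta^i_t\cdot e_i=\mu_i,\qquad D^i_T=\tilde\epsilon_i(X^i_T)^{-1/\delta_i}\,\overline X_T^{\,-\theta_ip_i}. \tag{2.10}
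$$

*Conversely, if all $\delta_i\neq1$, then an admissible profile satisfying* (2.10) *with bounded $\pi^i$ and $\zeta^i$ is an equilibrium.*

*Proof.* Fix an agent and drop her index.

**Necessity.** Let $V=DC$ and $V^*=\tilde\epsilon(X_T\overline X_T^{\,-\theta})^p$, and define

$$
N_t=\mathbb E\Big[\int_0^TV_s\,ds+V^*\,\Big|\,\mathcal F_t\Big],\qquad K_t=N_t-\int_0^tV_s\,ds>0.
$$

By martingale representation, $dN=K\gamma\cdot d\mathbf W$ for some $\gamma$. Put $a=\operatorname{sign}(\mu-|e|^2\pi+\gamma\cdot e)$ and $b=\operatorname{sign}(V-Kc)$, and let

$$
L_t=\int_0^t a_s\,e\cdot d\mathbf W_s+\int_0^t\big(a_s(\mu-|e|^2\pi_s)-b_sc_s\big)\,ds.
$$

Let $\tau_k$ be the first time that $|L|+N\ge k$, capped at $T$, and replace $a$ and $b$ by zero after $\tau_k$.

For $|h|\le1/2$, the strategy $(\pi+ha,c(1+hb))$ is admissible. It changes $\log X_t$ by $hL_t-\frac12h^2|e|^2\int_0^ta_s^2\,ds$. This expression and its $h$-derivative are bounded, so the payoff may be differentiated under the expectation at $h=0$. Dividing the derivative by $1-\eta/n$ gives

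$$
\begin{aligned}
0&=\mathbb E\Big[\int_0^TV(L+b)\,dt+V^*L_T\Big]=\mathbb E\Big[\int_0^{\tau_k}V(L+b)\,dt+K_{\tau_k}L_{\tau_k}\Big]\\
&=\mathbb E\int_0^{\tau_k}\Big(K\big|\mu-|e|^2\pi+\gamma\cdot e\big|+|V-Kc|\Big)dt.
\end{aligned}
$$

The last step is integration by parts, in which the stochastic integrals are martingales because of the stopping.

Letting $k\to\infty$, both absolute values vanish a.e. By continuity $D=K/X$ on $[0,T]$, which gives the terminal condition. Itô's formula gives the rest of (2.10), with $\zeta=\pi e-\gamma$.

**Sufficiency.** For any admissible $(\pi',c')$, with wealth $X'$ and consumption $C'$,

$$
d(DX')+DC'\,dt=DX'(\pi'e-\zeta)\cdot d\mathbf W.
$$

A nonnegative local martingale is a supermartingale, so

$$
\mathbb E\Big[\int_0^TD_tC'_t\,dt+D_TX'_T\Big]\le D_0x_0. \tag{2.11}
$$

For $(\pi,c)$ itself equality holds, because the boundedness of $\pi$ and $\zeta$ makes $DX$ square integrable. In particular, its utilities are integrable.

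With the other strategies fixed, the two utilities in (2.2) are concave in the agent's own consumption and terminal wealth. Their derivatives at $C_t$ and $X_T$ are $(1-\eta/n)D_t$ and $(1-\eta/n)D_T$. The gain from deviating is therefore at most

$$
\Big(1-\frac\eta n\Big)\mathbb E\Big[\int_0^TD_t(C'_t-C_t)\,dt+D_T(X'_T-X_T)\Big]\le0.\qquad\square
$$

*Proof of Proposition 2.2.* Suppose the condition holds. Up to terms she does not control, the payoff of a logarithmic agent is a positive multiple of the payoff with equal weights and with $\tilde\epsilon_i$ in place of $\epsilon_i$. Thus [12, Theorem 2.2], which gives a strong equilibrium whenever each agent's two weights agree, applies.

Conversely, in a strong equilibrium the terminal condition in (2.10) shows that $\overline X_T^{\,p_i(\theta_i-\eta_i)}$ is deterministic for each $i$. If one of these exponents is nonzero, then $\sum_k\pi^ke_k=0$ and $\overline C$ is deterministic. Hence $\zeta^k=\pi^ke_k/\delta_k$, and (2.10) forces $\pi^k>0$ for all $k$. This contradicts $\sum_k\pi^ke_k=0$, since the $e_k$ are nonzero with nonnegative entries. $\square$

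We next solve (2.6), whose source term is unbounded at $\tau=0$. Let

$$
G(\tau,y)=\log\big(e^{r_w(y+\log\tilde\epsilon)}+\tau e^{r_cy}\big).
$$

**Lemma 2.5.** *Assume* (S). *Equation* (2.6) *has a unique solution $F$, continuous for $\tau\ge0$ and smooth for $\tau>0$, such that $F_y\in I$, $F_{yy}$ is bounded on each strip $(0,T]\times\mathbb R$, and for some constant $K_0$,*

$$
|F-G|\le K_0\tau. \tag{2.12}
$$

*For $\tau>0$ we have $F_{yy}>0$, and $F_y(\tau,\cdot)$ maps $\mathbb R$ onto the interior of $I$.*

*Proof.* Extend $A$ and $H$ to smooth functions on $\mathbb R$ which are constant outside a compact set, with $A>0$.

**Comparison.** Consider a classical subsolution and supersolution on a strip, continuous up to its initial time, with linear growth and bounded first and second $y$-derivatives. Their difference $u$ satisfies $u_\tau\le a_2u_{yy}+a_1u_y-a_0u$, where $a_2>0$ and $a_1$ are bounded and $a_0\ge0$. By the maximum principle, the inequality $u\le0$ persists if it holds initially. The same is true if the source is any smooth nonincreasing function of $F-r_cy$.

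**Approximation.** Put $\kappa=r_w-r_c$ and $K_0=\max_I|H|+\kappa^2\max_IA$. We have $G_\tau=e^{r_cy-G}$, $G_y\in I$ and $0\le G_{yy}\le\kappa^2$. Hence, for $j\geq 1$, the functions $G(\tau+1/j,y)\pm K_0\tau$ are a supersolution and a subsolution.

We use the following case of [14, Theorem V.8.1], combined with linear Schauder theory. Let $a(y,q)$ and $b(y,u,q)$ be smooth with $\inf a_q>0$. Suppose that $a(\cdot,0)$, $b$, and all derivatives of $a$ and $b$ of positive order are bounded. Then

$$
u_\tau=(a(y,u_y))_y+b(y,u,u_y),\qquad u(0,\cdot)=0,
$$

has a solution on $[0,T]\times\mathbb R$ which is bounded together with each of its derivatives.

Fix $T$. Replace the source in (2.6) by $g(F-r_cy)$, where $g$ is smooth, nonincreasing, constant near $-\infty$, and equal to $e^{-f}$ for $f\ge-\log j-K_0T$. Since $A(F_y)F_{yy}$ is a total $y$-derivative, the cited theorem applies to $u=F-G(1/j,\cdot)$. It gives a solution $F^j$ with initial value $G(1/j,\cdot)$. By comparison,

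$$
|F^j(\tau,y)-G(\tau+1/j,y)|\le K_0\tau.
$$

The truncation is thus inactive, and the source $S=e^{r_cy-F^j}$ satisfies $S\le e^{K_0T}/\tau$.

**Derivative bounds.** The functions $r=F^j_y$ and $w=F^j_{yy}$ satisfy

$$
r_\tau=(A(r)r_y)_y+H'(r)r_y-S(r-r_c), \tag{2.13}
$$

$$
w_\tau=Aw_{yy}+(3A'w+H')w_y+(A''w^2+H''w-S)w+S(r-r_c)^2. \tag{2.14}
$$

The maximum principle gives $r\in I$ and $w\ge0$.

Let $v'=K_1(v^2+v^3)$ with $v(0)=\kappa^2$, where $K_1$ bounds $|A''|$ and $|H''|$. Since $(r-r_c)^2\le\kappa^2\le v$, the function $v$ is a supersolution of (2.14). Thus $w\le2\kappa^2$ on an interval $[0,\tau_0]$ independent of $j$.

For $\tau$ bounded away from zero, $S$ is bounded independently of $j$. The interior Hölder estimate for divergence form equations with bounded coefficients [14, Theorem III.10.1], applied to (2.13), then bounds a Hölder norm of $r$ uniformly in $j$ and $y$. Integrating (2.6) over $[y,y+h]$, with $h\le1$, gives

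$$
|F^j(\tau,y)-F^j(\tau',y)|\le C(h+|\tau-\tau'|/h).
$$

Taking $h=|\tau-\tau'|^{1/2}$ shows that $S$ is uniformly Hölder as well. Now apply the interior Schauder estimates [14, Theorem IV.10.1] to $F^j$ minus its value at the center of a cylinder, and iterate. They bound each derivative of $F^j$ uniformly in $j$ and $y$, away from $\tau=0$.

**Passing to the limit.** A subsequence of $F^j$ converges, with all derivatives, locally uniformly for $\tau>0$. The limit is convex in $y$ and satisfies the stated bounds, and (2.12) gives its initial value. Comparison gives uniqueness, so the solutions for different $T$ agree.

Finally, $F_{yy}\ge0$ satisfies (2.14), whose last term is nonnegative. If it vanished at a point with $\tau>0$, the strong maximum principle would make $F(\tau,\cdot)$ affine. But by (2.12) its two asymptotic slopes are the endpoints of $I$. This proves the last assertions. $\square$

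*Proof of Theorem 2.3.*

**Existence.** The coefficients of (2.7) are bounded and uniformly Lipschitz in $Y$, so there is a unique solution. The strategy (2.8) is admissible, because $\pi^*$ is bounded and $|\log c^*_t|\le C(1+|Y_t|)$. By Itô's formula and (2.6),

$$
dF(T-t,Y_t)=(m(\pi^*_t)-c^*_t)\,dt+\pi^*_t\,\widehat e\cdot d\mathbf W_t=d\log\overline X_t.
$$

Thus $\log\overline X_t=F(T-t,Y_t)$ and $\log\overline C_t=r_cY_t$. Since $1/\delta+\eta p=1/r_c$,

$$
D^i=(X^i/\overline X)^{-1/\delta}e^{-Y},\qquad -d\log D^i_t=\alpha(r_t)\,dt+\zeta_i(r_t)\cdot d\mathbf W_t.
$$

The initial condition in (2.6) says that $e^{-Y_T}=\tilde\epsilon\,\overline X_T^{\,-1/r_w}$. Hence (2.10) holds with bounded $\zeta^i=\zeta_i(r_t)$, and Lemma 2.4 shows that (2.8) is an equilibrium. It is regular, since $\log c^*=r_cY-\log\overline X$.

**Uniqueness.** Take any regular equilibrium, symmetric or not. The processes $\zeta^i$ of Lemma 2.4 are bounded. Put $Y^i=-\log D^i$, and let $Y$ now denote their arithmetic average. The definition of $D^i$ and the terminal condition give

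$$
\log C^i=\delta(Y^i-Y)+r_cY,\qquad \log X^i_T=\delta(Y^i_T-Y_T)+F(0,Y_T).
$$

Define

$$
\Delta^i_t=\log X^i_t-\delta(Y^i_t-Y_t)-F(T-t,Y_t),
$$

and let $r=F_y(T-t,Y_t)$ and $c^\circ=\exp(r_cY_t-F(T-t,Y_t))$. Then $\Delta^i_T=0$ and $c^i=c^\circ e^{-\Delta^i}$. Itô's formula yields

$$
d\Delta^i=\big(c^\circ(1-e^{-\Delta^i})+R^i\big)\,dt+Z^i\cdot d\mathbf W,
$$

where

$$
\begin{aligned}
Z^i&=\pi^ie_i-\delta(\zeta^i-\widehat\zeta)-r\widehat\zeta,\\
R^i&=m(\pi^i)+H(r)-\frac\delta2\Big(|\zeta^i|^2-\widehat{|\zeta|^2}\Big)-\frac r2\widehat{|\zeta|^2}+F_{yy}\Big(A(r)-\frac12|\widehat\zeta|^2\Big).
\end{aligned}
$$

Both expressions vanish if $\pi^k=\Pi(r)$ and $\zeta^k=\zeta_k(r)$ for all $k$.

Let $u^i=\zeta^i-\zeta_i(r)$. Because $u^i\cdot e_i=0$,

$$
-\frac1n\sum_iZ^i\cdot u^i=\frac\delta n\sum_i|u^i-\widehat u|^2+r|\widehat u|^2\ge\frac{\min(\delta,r)}n\sum_i|u^i|^2. \tag{2.15}
$$

Writing $u,Z,R,\Delta$ for the collections over all agents, we obtain $|u|\le C|Z|$, and then $|\pi^i-\Pi(r)|\le C|Z|$. Since $\pi^i$, $\zeta^i$ and $F_{yy}$ are bounded, it follows that $|R|\le C|Z|$.

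The process $\ell^i=\int m(\pi^i)\,dt+\int\pi^ie_i\cdot d\mathbf W$ has bounded coefficients, as does each $Y^i$. Also,

$$
\log X^i_T-\ell^i_T+\ell^i_t\le\log X^i_t\le\log x^i_0+\ell^i_t.
$$

Together with the formula for $\log X^i_T$, this shows that $\sup_t|\Delta_t|\in L^2$.

Apply Itô's formula to $|\Delta|^2$ and discard the nonnegative terms $c^\circ\Delta^i(1-e^{-\Delta^i})$. We get

$$
\mathbb E|\Delta_t|^2+\frac12\mathbb E\int_t^T|Z_s|^2ds\le C\int_t^T\mathbb E|\Delta_s|^2ds.
$$

Gronwall's inequality gives $\Delta=0$ and $Z=0$. Therefore $Y$ solves (2.7), and the strategies are those in (2.8).

**Completing the proof.** Let $F^\circ$ be the solution of (2.6) with $\tilde\epsilon=1$. By uniqueness,

$$
F(\tau,y)=F^\circ(\tau,y+h)-r_ch,\qquad h=\frac{r_w\log\tilde\epsilon}{r_w-r_c}.
$$

Since $r_ch=\log\tilde\epsilon/(p(\eta-\theta))$, formula (2.9) holds with $\varphi(\tau,F^\circ(\tau,y))=\Pi(F^\circ_y(\tau,y))$. The properties of $\varphi$ follow from Lemma 2.5.

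Finally, the volatility of $\log c^*$ is $(r_c-r_t)\Pi(r_t)\widehat e/r_t$, which is nonzero for $t<T$. Thus $\log c^*$ has positive quadratic variation on every interval. $\square$

## 3. Long horizons

We now let $T\to\infty$, keeping the other parameters and the initial wealths fixed. The limit is governed by the function

$$
\rho(\pi)=\frac1{2\sigma_n^2}\left[\Sigma\Big(\mu\pi-\frac{\delta-1}{\delta^2}\nu_n^2\pi^2\Big)-\mu^2\right]. \tag{3.1}
$$

For $\pi=\Pi(r)$ we have $\sigma_n^2\pi/r=\mu-\nu_n^2\pi/\delta$. Using this relation to eliminate either $r$ or $\mu$ from $H(r)/r=\alpha(r)-m(\pi)/r$ gives

$$
H(r)=r\rho(\pi)=\frac{\pi^2}2\left[\sigma_n^2\Big(1-\frac1r\Big)+\nu_n^2\Big(p^2+\frac{r-1}{\delta^2}\Big)\right]. \tag{3.2}
$$

Let $\rho^*=\max_P\rho$.

If $\delta>1$, then $I\subset[1,\delta]$, so (3.2) shows that $H\ge0$ on $I$ and $\rho^*>0$. In this case $\rho$ increases up to

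$$
\pi^\dagger=\frac{\delta^2\mu}{2(\delta-1)\nu_n^2}
$$

and decreases afterwards, with the convention $\pi^\dagger=\infty$ if $\nu=0$.

If $\delta<1$, then $\rho'>0$ on $(0,\infty)$. We call the parameters *critical* if $\delta<1$, $\eta<\theta$ and $\rho^*=0$.

**Theorem 3.1.** *Assume* (S), *and consider the equilibrium of Theorem 2.3 as $T\to\infty$. Then $T^{-1}\log|J_i|\to\max(\rho^*,0)$. Moreover:*

(i) *If the parameters are not critical and $t_T=o(T)$, then $\sup_{t\le t_T}|\pi^*_t-\pi_\infty|\to0$ in probability, where*

$$
\pi_\infty=\begin{cases}\operatorname{median}(\pi_c,\pi_w,\pi^\dagger)&\text{if }\delta>1,\\ \max(\pi_c,\pi_w)&\text{if }\delta<1\text{ and }\rho^*>0,\\ \pi_c&\text{if }\delta<1\text{ and }\rho^*\le0.\end{cases} \tag{3.3}
$$

(ii) *In the same sense, $T^{-1}\log c^*_t\to-r_c\rho^*$ if $\rho^*>0$, and $c^*_t\to-H(r_c)>0$ if $\rho^*<0$.*

(iii) *If the parameters are critical, then $\pi^*_0$ converges to a strictly increasing function of $\overline X_0$ with range $(\pi_c,\pi_w)$.*

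When $\pi^\dagger$ is selected, the restriction to times $o(T)$ cannot be removed. Write $P=[\pi_-,\pi_+]$.

**Theorem 3.2.** *Assume* (S), *$\delta>1$ and $\pi_-<\pi^\dagger<\pi_+$. Put $\pi_\flat=\max(\pi_-,\pi^\dagger-\pi_-/2)$, and let $q$ solve*

$$
(1-s)\,q'(s)=\frac{q^2-2\pi^\dagger q+2\pi^\dagger\mu/\Sigma}{3q-2\pi^\dagger},\qquad q(0)=\pi^\dagger. \tag{3.4}
$$

*Let $s_1\in(0,1)$ be such that $q$ exists and exceeds $\pi_\flat$ on $[0,s_1]$, as holds for all small $s_1$. Then $q$ is strictly decreasing there, and*

$$
\sup_{s\le s_1}|\pi^*_{sT}-q(s)|\to0\quad\text{in probability.}
$$

Both proofs use the convex, strictly increasing function

$$
\Lambda(\xi)=\max\Big\{r_c\xi,\ \max_{r\in I}\big(r\xi+H(r)\big)\Big\}. \tag{3.5}
$$

The slope of an affine function attaining this maximum is called *active* at $\xi$.

**Lemma 3.3.** *Assume* (S). *There is a constant $C$ such that, for all $\tau\ge1$ and $y\in\mathbb R$,*

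$$
-C\le F(\tau,y)-\tau\Lambda(y/\tau)\le C\sqrt\tau. \tag{3.6}
$$

*If $\tau_k\to\infty$, $y_k/\tau_k\to\xi$, and $r$ is the only active slope at $\xi$, then $F_y(\tau_k,y_k)\to r$.*

*Proof.* By (2.12) and (3.5), both $F(1,y)$ and $\Lambda(y)$ differ from $\max(r_cy,r_wy)$ by a bounded amount. For large $C$, the functions

$$
r_cy-C\qquad\text{and}\qquad ry+(\tau-1)H(r)-C,\quad r\in I,
$$

are subsolutions lying below $F$ at $\tau=1$. Comparison proves the lower bound.

For the upper bound, let $\mathcal N$ be a standard normal variable, and set

$$
\Xi=y/\tau+\mathcal N/\sqrt\tau,\qquad F^\sharp(\tau,y)=\tau\,\mathbb E\Lambda(\Xi).
$$

Convexity and the Lipschitz property of $\Lambda$ give $0\le F^\sharp-\tau\Lambda(y/\tau)\le C\sqrt\tau$. Differentiating, with Gaussian integration by parts,

$$
F^\sharp_y=\mathbb E\Lambda'(\Xi)\in I,\qquad 0\le F^\sharp_{yy}=\frac{\mathbb E[\mathcal N\Lambda'(\Xi)]}{\sqrt\tau}\le\frac C{\sqrt\tau}.
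$$

By Jensen's inequality and (3.5), $\mathbb E\Lambda(\Xi)\ge\Lambda(y/\tau)\ge F^\sharp_y\,y/\tau+H(F^\sharp_y)$. Consequently,

$$
F^\sharp_\tau=\mathbb E\Lambda(\Xi)-\frac y\tau F^\sharp_y-\frac12F^\sharp_{yy}\ge H(F^\sharp_y)-\frac12F^\sharp_{yy}.
$$

Since $F^\sharp\ge r_cy$, the function $F^\sharp+L\sqrt\tau$ is a supersolution provided

$$
\frac L{2\sqrt\tau}\ge\Big(\frac12+\max_IA\Big)\frac C{\sqrt\tau}+e^{-L\sqrt\tau}.
$$

For large $L$ this holds for all $\tau\ge1$, and the supersolution dominates $F$ at $\tau=1$. This proves (3.6).

The convex functions $\xi\mapsto F(\tau,\tau\xi)/\tau$ thus converge uniformly to $\Lambda$. Every limit point of $F_y(\tau_k,y_k)$ therefore lies in the subdifferential of $\Lambda$ at $\xi$, which is the convex hull of the active slopes. $\square$

*Proof of Theorem 3.1.* Since $F(T,Y_0)=\log\overline X_0$ is fixed, (3.6) shows that $Y_0/T$ converges to the unique zero of $\Lambda$. By (3.2), this zero is

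$$
\xi_0=-\max(\rho^*,0).
$$

The coefficients of (2.7) are bounded independently of $T$, so $\sup_{t\le t_T}|Y_t/T-\xi_0|\to0$ in probability.

By equality in (2.11), $pJ_i$ lies between two fixed positive multiples of

$$
D^i_0x^i_0=x^i_0(x^i_0/\overline X_0)^{-1/\delta}e^{-Y_0}.
$$

This gives the growth rate of $|J_i|$.

**Investment.** The active slopes at $\xi_0$ are those $r\in I$ with $\rho(\Pi(r))=\max(\rho^*,0)$, together with $r_c$ if $\rho^*\le0$. The shape of $\rho$, described above, shows that outside the critical case the only active slope is $\Pi^{-1}(\pi_\infty)$. Lemma 3.3 now proves (i).

**Consumption.** The first claim in (ii) follows from (2.8) and (3.6).

Suppose $\rho^*<0$, and put $\beta=-H(r_c)>0$ and $f=F-r_cy$. It suffices to prove that $e^{-f(\tau_k,y_k)}\to\beta$ whenever $\tau_k\to\infty$ and $y_k=o(\tau_k)$. Near zero we have $\Lambda(\xi)=r_c\xi$. Hence, on $[\tau_k/2,\tau_k]\times[y_k,y_k+1]$, Lemma 3.3 gives $f\le C\sqrt{\tau_k}$ for large $k$, and $F_y\to r_c$ uniformly.

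Let $v_k(\tau)=\exp\int_{y_k}^{y_k+1}f(\tau,y)\,dy$. Integrate (2.6) in $y$, noting that $\int A(F_y)F_{yy}\,dy\to0$. This gives

$$
v_k'=(-\beta+o(1))v_k+1+o(1)
$$

uniformly on $[\tau_k/2,\tau_k]$. As $v_k(\tau_k/2)\le e^{C\sqrt{\tau_k}}$, we conclude that $v_k(\tau_k)\to1/\beta$. Since $f_y\to0$, this proves (ii).

**The critical case.** Here $\kappa=r_w-r_c>0$ and $H(r_w)=0$. Because $\rho\circ\Pi$ has positive derivative, there is $h>0$ such that $H(r)\le-h(r_w-r)$ on $I$. For $k\in(0,1]$ define

$$
F^+(y)=\frac1k\log\big(e^{kr_wy}+e^{kr_cy}\big)+L,\qquad \omega=\frac{e^{kr_cy}}{e^{kr_wy}+e^{kr_cy}}.
$$

Then $F^+_y=r_w-\kappa\omega$, $F^+_{yy}\le k\kappa^2\omega$ and $e^{r_cy-F^+}\le e^{-L}\omega$. For small $k$ and large $L$, it follows that $F^+$ is a stationary supersolution above $F(0,\cdot)$.

The initial function $F(0,\cdot)$ is itself a stationary subsolution. Comparison, applied also to time shifts of $F$, shows that $F(\tau,\cdot)$ increases to a finite limit $F_*\le F^+$.

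The source is then bounded uniformly for $\tau\ge1$, so the interior estimates in Lemma 2.5 hold uniformly in time. Thus the derivatives converge locally uniformly, and $F_*$ is a smooth convex stationary solution. Since $F(1,\cdot)\le F_*\le F^+$, its asymptotic slopes are $r_c$ and $r_w$. The strong maximum principle gives $F_*''>0$ as before. Therefore

$$
\pi^*_0\to\Pi\Big(F_*'\big(F_*^{-1}(\log\overline X_0)\big)\Big),
$$

which proves (iii). $\square$

*Proof of Theorem 3.2.* We first find the limiting portfolio when $\log\overline X_t/(T-t)$ is close to a given number $z$.

Since $H(r_c)\ge0$, the term $r_c\xi$ in (3.5) is redundant. The inequality $r\xi+H(r)\le z$ is equivalent to $\rho(\Pi(r))-z/r\le-\xi$. So the active slopes at $\xi=\Lambda^{-1}(z)$ are the maximizers of $\rho(\Pi(r))-z/r$. By (2.4) and (3.1), the corresponding portfolios are the maximizers over $P$ of

$$
Q_z(\pi)=\frac\Sigma2\Big(\pi-\frac{\pi^2}{2\pi^\dagger}\Big)-\frac z\pi.
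$$

Define $\psi(a)=\frac12\Sigma a^2(a/\pi^\dagger-1)$. For $z=\psi(a)$, expansion gives

$$
Q_z(\pi)-Q_z(a)=-\frac{\Sigma}{4\pi^\dagger\pi}\,(\pi-a)^2(\pi+2a-2\pi^\dagger).
$$

If $a\in(\pi_\flat,\pi_+)$, the last factor is positive on $P$, so $a$ is the unique maximizer. In particular $r_c$ is not active, and so $r_c\Lambda^{-1}(z)<z$. Also $\pi_\flat\ge2\pi^\dagger/3$, which makes $\psi'>0$ on $(\pi_\flat,\pi_+)$.

Lemma 3.3 now applies to the rules (2.8), viewed as functions of $\tau=T-t$ and $z=\log\overline X_t/\tau$. As $\tau\to\infty$, the portfolio converges to $\psi^{-1}(z)$ and the consumption rate to zero. The convergence is uniform for $z$ in compact subsets of $(\psi(\pi_\flat),\psi(\pi_+))$.

Put $\chi^T(s)=T^{-1}\log\overline X_{sT}$. Then

$$
\chi^T(s)=\chi^T(0)+\int_0^s\big(m(\pi^*_{uT})-c^*_{uT}\big)\,du+M^T_s,
$$

where $\chi^T(0)\to0$ and $M^T$ is a martingale with $\mathbb E(M^T_1)^2\le C/T$. On the other hand, (3.4) says exactly that $\chi(s)=(1-s)\psi(q(s))$ solves

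$$
\chi'=m\Big(\psi^{-1}\Big(\frac{\chi}{1-s}\Big)\Big),\qquad\chi(0)=0. \tag{3.7}
$$

We have $q'(0)=2\mu/\Sigma-\pi^\dagger<0$, because $\delta^2\ge4(\delta-1)$ and $\nu_n^2<\Sigma$. Equation (3.4) is autonomous in the time variable $-\log(1-s)$, so $q$ is strictly decreasing. It therefore stays in a compact subset of $(\pi_\flat,\pi_+)$ on $[0,s_1]$.

Choose a tube around the graph of $\chi$ on $[0,s_1]$ in which the right side of (3.7) is Lipschitz and the convergence of the rules (2.8) is uniform. Until $\chi^T$ leaves this tube, Gronwall's inequality gives

$$
|\chi^T-\chi|\le C\Big(|\chi^T(0)|+\sup_{s\le1}|M^T_s|+o(1)\Big).
$$

By Doob's inequality, the probability of leaving tends to zero, and $\chi^T\to\chi$ uniformly in probability. The convergence of $\pi^*_{sT}$ follows. $\square$

## 4. The mean field game

We now consider a continuum of agents with a common deterministic type and initial wealth. Let $\mathbf W=(B,W)$ and $e=(\sigma,\nu)$. The representative agent has wealth (2.1) and payoff (2.2), and she takes as given two processes $\overline X$ and $\overline C$ adapted to the filtration $(\mathcal F^B_t)$ of the common noise.

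**Definition 4.1.** An admissible strategy is a *mean field equilibrium* if it is optimal, with integrable utilities, against the benchmarks

$$
\overline X_t=\exp\mathbb E[\log X_t\mid\mathcal F^B_t],\qquad \overline C_t=\exp\mathbb E[\log C_t\mid\mathcal F^B_t]
$$

which it generates. Regularity is defined as in Definition 2.1.

**Theorem 4.2.** *Assume $\sigma>0$, $\delta\ne1$ and $\eta\ne\theta$. There is a unique regular mean field equilibrium. Theorems 2.3, 3.1 and 3.2 hold for it with*

$$
\widehat e=(\sigma,0),\qquad\sigma_n=\sigma,\qquad\nu_n=\nu,\qquad\tilde\epsilon=\epsilon.
$$

*In particular, for $\delta>1$ the third portfolio is $\pi^\dagger=\delta^2\mu/(2(\delta-1)\nu^2)$.*

*Proof.* Lemma 2.4 holds with the same proof, with the factors $1-\eta/n$ and $1-\theta/n$ replaced by one. Lemma 2.5 applies because $\sigma>0$ makes $A$ positive.

The strategy (2.8) is $(\mathcal F^B_t)$-adapted. Conditioning $\log X_t$ on $\mathcal F^B_t$ thus removes only its $dW$ integral, and the existence proof is unchanged.

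For uniqueness, replace averages of scalar processes by conditional expectations given $\mathcal F^B_t$. For a volatility vector $u=(u^B,u^W)$, set

$$
\widehat u=\big(\mathbb E[u^B\mid\mathcal F^B_t],\,0\big).
$$

Regularity ensures that the conditioned processes are Itô processes whose coefficients are averaged in this way. The formulas for $Z$ and $R$ are therefore unchanged.

The map $u\mapsto\widehat u$ is an orthogonal projection in conditional $L^2$, and $r_t$ is $\mathcal F^B_t$-measurable. Hence (2.15) holds with conditional expectations in place of averages. It yields $\mathbb E R_t^2\le C\,\mathbb E|Z_t|^2$, which is all that the Gronwall argument needs.

The proofs in Section 3 use only (2.6)–(2.8), the identities in the existence proof, and equality in (2.11), so they also apply. $\square$

## 5. Discussion of the equilibrium

When $\eta=\theta$, so that $r_c=r_w=r$, equation (2.6) has the solution

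$$
F=ry+\log\Big(\epsilon^re^{H(r)\tau}+\int_0^\tau e^{H(r)s}ds\Big).
$$

The formulas (2.8) then return the strong equilibrium of [12], whose constant $\beta$ equals $-H(r)$. For $\delta>1$, its payoff grows in $T$ at the exponential rate $\rho(\Pi(r))$. Theorem 3.1 thus says that, for $\delta>1$, the population starts out as if it had the single weight between $\eta$ and $\theta$ that makes this rate largest. That weight is

$$
\operatorname{median}(\eta,\theta,\theta^\dagger),\qquad\theta^\dagger=\frac{(\delta-2)\nu_n^2-\delta\sigma_n^2}{\delta(\delta-1)\sigma_n^2}.
$$

The limit differs from both $\pi_c$ and $\pi_w$ exactly when $\theta^\dagger$ lies strictly between the two weights. Some pair of weights in $[0,1]$ has this property if and only if

$$
\delta<(\delta-2)\frac{\nu_n^2}{\sigma_n^2}<\delta^2.
$$

This requires $\delta>2$. Since $\nu_n^2/\sigma_n^2\le n-1$, it also requires at least three agents.

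For example, take five agents with independent stocks, with $\mu=\nu=1$, $\sigma=0$ and $\delta=4$. Suppose they care only about relative consumption and absolute terminal wealth, so that $\eta=1$ and $\theta=0$. The table compares this game with the two single-weight games.

| $(\eta,\theta)$ | $\lim_{T\to\infty}\pi^*_0$ | $\lim_{T\to\infty}T^{-1}\log J_i$ |
|---|---|---|
| $(0,0)$ | $4$ | $3/2$ |
| $(1,1)$ | $5/2$ | $45/32$ |
| $(1,0)$ | $10/3$ | $5/3$ |

Here $\theta^\dagger=1/3$. Any two weights on opposite sides of $1/3$, in either order, give the limits in the last row. The payoff then grows exponentially faster than under either weight alone.

Asset specialization is essential for this. With a single stock ($\nu=0$), we have $H(r)=\mu^2r(r-1)/(2\sigma^2)$, and (2.6) is solved by

$$
e^{F(\tau,y)}=\tilde\epsilon^{\,r_w}e^{r_wy+H(r_w)\tau}+e^{r_cy}\int_0^\tau e^{H(r_c)s}\,ds.
$$

This is the budget equation of one investor with risk tolerances $r_c$ and $r_w$, in the spirit of Galí's [8] equivalence between consumption externalities and adjusted risk aversion. Theorem 3.1 then reduces to the alternatives found in [1, Theorem 2.3]. Because $H$ is strictly convex in this case, only the endpoints of $I$ can be active in (3.5).

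With $\nu>0$, the function $H$ can have a concave stretch, and a whole interval of slopes can become active. In the language of conservation laws, the equation (2.13) for $F_y$ then develops a rarefaction wave. Theorem 3.2 describes the motion of the population through this wave. Since $\pi^\dagger>2\mu/\Sigma$, average log wealth drifts downward, and the agents respond by reducing their exposure.

Several questions remain open. Theorem 3.2 stops when the portfolio reaches $\pi_\flat$, and uniqueness is proved only among regular open-loop equilibria. For heterogeneous agents, Proposition 2.2 shows when strong equilibria disappear, but the scalar equation (2.6) no longer describes the game, and we have not determined the long-horizon limit.
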